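# Basis Selection for Semiparametric Time Series Regression with an Unknown Helson–Szegő Error Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend and serially correlated errors can imitate each other, so basis functions for a trend are usually selected with the help of a model for the error spectrum. We show that this model can be replaced by a bound $\rho<1$ on the canonical correlation between the past and the future of the errors. The bound allows short, long and seasonal memory and requires no smoothness of the spectrum.

For linear errors with Gaussian or bounded innovations and a wavelet-type basis, we construct a penalized least squares estimator that satisfies the oracle inequality of subset selection with known error variances, for every trend and every sample size. The oracle may keep only a fixed fraction of the finest basis functions, and the error in the regression coefficients enters additively. For Gaussian errors without covariates, the estimator comes within a constant factor of the minimax risk for known covariance, up to a discretization term, over Besov bodies with $p\ge1$, $s>0$ and $s\ge 2/p-1$. For positive nonincreasing spectra whose peak height is unknown, a correlation below one is also necessary. If the spectral distribution is in addition regularly varying at zero, an explicit information criterion selects the number of cosine functions with asymptotic loss within any prescribed factor $1+\eta$ of the best, for Hölder or bounded variation trends with an infinite expansion.

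## 1. Introduction

Semiparametric time series regression describes a response by a nonparametric trend, a linear function of covariates and a stationary error. Kato and Shiohama [1] expanded the trend in basis functions, deleted some of them by hard thresholding, and chose their number by information criteria after autoregressive prewhitening. Their theory treats a trend with a fixed finite expansion and Gaussian errors with short memory.

The difficulty behind any such procedure is circular. The right amount of smoothing depends on the error spectrum at low frequencies, and at those frequencies the errors are mixed with the trend. Criteria designed for independent errors can fail badly; see Altman [2], Hart [3] and the survey of Opsomer et al. [4]. We ask how much must be known about the dependence in order to select basis functions as well as if it were known completely.

Rates of convergence under long memory were found by Hall and Hart [5] and Wang [6]. The closest results to ours are those of Johnstone and Silverman [7] and Johnstone [8] on level-dependent wavelet thresholding. They estimate the variance at each level by a median in practice, but their risk bounds treat it as known. Beran and Shumeyko [9] derived optimal wavelet tuning parameters for power-law dependence. Caron et al. [10, 11] proved oracle inequalities with penalties that involve the covariance matrix, or the exponent and size of its decay. Data-driven methods exist for bandwidth choice under short memory or power-law dependence (Hall et al. [12], Ray and Tsay [13]), for smooth short memory spectra (Krivobokova et al. [14]), and for independent errors of unknown variance (Baraud et al. [15]).

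A related question arises in inverse problems. Bakushinskii [16] showed that rules which ignore the noise level fail in the worst case. Kindermann and Neubauer [17] obtained positive results by imposing a Muckenhoupt-type restriction on the noise, and Bauer and Reiß [18] gave an average-case analysis. Optimal orders in these theories require further conditions on the solution, or a prior for it.

Our assumption on the dependence is that the past and the future of the errors are not perfectly correlated. Under this assumption the spectrum at low frequencies cannot in general be estimated. The main observation is that this does no harm. An estimate of the noise at one resolution level is spoiled only when the trend occupies a fixed fraction of that level, and then even an oracle pays for all the noise at that level and the coarser ones. To our knowledge, the resulting oracle inequality is the first that holds for every trend over a class of short and long memory spectra with no smoothness or limiting form at the origin. We also show that the assumption is necessary among monotone spectra, and that an upper bound on the spectrum cannot replace it.

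Section 2.1 gives the model, Section 2.2 the oracle, Section 2.3 the estimator, and Section 2.4 the information criterion. The theorems are stated in Section 2.5. Section 3 contains examples and Section 4 concludes. All proofs are in the appendix.

## 2. Estimation Procedures

### 2.1. The Model and Basis Functions

Consider the model

$$y_i=\alpha(t_i)+\beta'x_i+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$

or $y=\alpha+X\beta+\varepsilon$, where $\alpha\in\mathbb R^n$ is nonrandom and $X$ is $n\times d$. We write $\|\cdot\|$ for the Euclidean norm, so that risks are not divided by $n$. The errors have covariance matrix $\Gamma$ and spectral density $f$, with $\operatorname{cov}(\varepsilon_0,\varepsilon_k)=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$. Define

$$\rho(f)=\sup\bigl\{|\operatorname{corr}(U,V)|:\ U\in\operatorname{span}(\varepsilon_i,\ i\le0),\ V\in\operatorname{span}(\varepsilon_i,\ i\ge1)\bigr\}.$$

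We use the following assumptions.

**(E.1)** $\varepsilon_i=\sum_{k\in\mathbb Z}b_ke_{i-k}$, where $0<\sum b_k^2<\infty$ and the $e_k$ are i.i.d. with mean 0 and variance 1.

**(E.2)** $\rho(f)\le\rho<1$.

**(E.3)** There is $K$ such that, for every $N$, every convex 1-Lipschitz function $\Phi$ of $(e_1,\dots,e_N)$ and every $x>0$, we have $P(|\Phi-E\Phi|>x)\le2\exp(-x^2/K^2)$.

Condition (E.3) holds for Gaussian innovations, bounded innovations, and laws with a logarithmic Sobolev inequality [19].

Condition (E.2) is that of Helson and Szegő [20]. The number $(1-\rho(f)^2)^{-1/2}$ is the norm of the Riesz projection on $L^2(f)$. By the theorem of Hunt, Muckenhoupt and Wheeden [21], $\rho(f)<1$ if and only if

$$[f]=\sup_I\Bigl(\frac1{|I|}\int_If\Bigr)\Bigl(\frac1{|I|}\int_I\frac1f\Bigr)<\infty, \tag{2.2}$$

where $I$ ranges over arcs of the circle. Moreover, a bound on $[f]$ gives a bound on $\rho(f)$ that is less than one.

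We expand the trend in an orthonormal basis $\{\psi_{jk}:0\le j\le J,\ 1\le k\le N_j\}$ of $\mathbb R^n$, with $J\ge1$. Put $h_j=\lceil n2^{-j}\rceil$. Vectors are extended by zero to $\mathbb Z$, and $\mathrm{TV}(g)=\sum_{i\in\mathbb Z}|g_{i+1}-g_i|$.

**(B.1)** For an integer $A$ and all $j$, we have $2^j/A\le N_j\le A2^j$ and $\mathrm{TV}(\psi_{jk})\le Ah_j^{-1/2}$. Each $\psi_{jk}$ is supported in an interval of at most $Ah_j$ integers, and no point lies in more than $A$ of the intervals of one level.

The Haar basis satisfies (B.1). So do the discrete versions of Alpert's bases [22], built from piecewise polynomials of a fixed degree on dyadic blocks. Let $\theta_{jk}=\psi_{jk}'\alpha$, let $\theta_j$ be the vector of coefficients at level $j$, and let $P_j$ be the projection onto levels $0,\dots,j$.

### 2.2. Subset Selection and Penalized Least Squares

Put

$$v(h)=\operatorname{var}\Bigl(h^{-1}\sum_{i=1}^h\varepsilon_i\Bigr),\qquad \sigma_j^2=h_jv(h_j).$$

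We show in the appendix that $\operatorname{var}(\psi_{jk}'\varepsilon)$ is of exact order $\sigma_j^2$. If these numbers were known, one could select basis functions with the penalty of Birgé and Massart [23], which is proportional to

$$\omega_j(m)=m\log(eN_j/m),\qquad\omega_j(0)=0.$$

This function increases on $[0,N_j]$, where $m\le\omega_j(m)\le N_j$. The corresponding oracle risk at level $j$ is

$$r_j(\alpha)=\min_{S\subset\{1,\dots,N_j\}}\Bigl\{\sum_{k\notin S}\theta_{jk}^2+\sigma_j^2\,\omega_j(|S|)\Bigr\}. \tag{2.3}$$

At the finest level $j=J$, and only there, we restrict the minimum to $|S|\le qN_J/2$, where $q$ is a constant of the algorithm below. Some restriction is unavoidable, since a trend drawn as white noise cannot be distinguished from white errors.

### 2.3. An Estimation Algorithm

The algorithm uses constants $q\in(0,1)$ and $\Lambda>0$, and the exponent

$$\delta=1-\log_2(1+\rho)\in(0,1].$$

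*Step 1.* Take any estimator $\hat\beta$, with or without variable selection, and compute $z_{jk}=\psi_{jk}'(y-X\hat\beta)$.

*Step 2.* Let $\hat\sigma_j$ be the $\lceil qN_j\rceil$th largest of $|z_{j1}|,\dots,|z_{jN_j}|$, and put

$$\tau_j^2=\min_{j\le l\le J}2^{(1-\delta)(l-j)}\hat\sigma_l^2. \tag{2.4}$$

*Step 3.* At each level, let $\hat S_j$ minimize

$$\sum_{k\notin S}z_{jk}^2+\Lambda\tau_j^2\,\omega_j(|S|) \tag{2.5}$$

over all subsets $S$. The estimator is $\hat\alpha=\sum_j\sum_{k\in\hat S_j}z_{jk}\psi_{jk}$.

Step 3 is a hard thresholding rule and requires only sorting. The quantile $\hat\sigma_j$ is a version of the robust scale estimate in [7]. It can be arbitrarily large at levels dominated by the trend. The minimum in (2.4) caps it, up to a constant, at the largest noise level that (E.2) permits given the finer levels.

### 2.4. An Information Criterion

For the choice of the number of basis functions, a sharper result is available. Let $\phi_0=n^{-1/2}(1,\dots,1)'$ and

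$$\phi_j(i)=(2/n)^{1/2}\cos\{\pi j(i-\tfrac12)/n\},\qquad 1\le j<n.$$

Let $\Pi_m$ be the projection onto $\phi_0,\dots,\phi_{m-1}$. Put $\hat\alpha_m=\Pi_m(y-X\hat\beta)$, and let $\mathrm{RSS}(m)$ be its residual sum of squares, with $\mathrm{RSS}(m)=0$ for $m\ge n$. With $M=\lfloor n/\log n\rfloor$, define

$$\hat\gamma=\log_2\frac{\mathrm{RSS}(2M)-\mathrm{RSS}(4M)}{\mathrm{RSS}(M)-\mathrm{RSS}(2M)},$$

and set $\hat\gamma=1$ if this is not a positive number. Fix $0<a<1/3$ and put $\hat\mu=(1+a^{-2})^{1/\hat\gamma}$. We choose $\hat m$ to minimize

$$\mathrm{IC}(m)=\mathrm{RSS}(m)+2a^2\bigl\{\mathrm{RSS}(m)-\mathrm{RSS}(\lceil\hat\mu m\rceil)\bigr\},\qquad1\le m\le M. \tag{2.6}$$

Reading a penalty from larger models is the idea of the slope heuristic [24]. Here each candidate is compared with a model only a constant factor larger, so the spectrum is never extrapolated over a long range of frequencies.

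### 2.5. Sampling Properties

Our main result is a finite sample bound with no assumption on the trend.

**Theorem 2.1.** *Let (E.1)–(E.3) and (B.1) hold. There are constants $q$, $\Lambda$ and $C$, depending only on $\rho$, $K$ and $A$, such that for every $n$, every $\alpha\in\mathbb R^n$ and every $\hat\beta$,*

$$E\|\hat\alpha-\alpha\|^2\le C\Bigl\{\sum_{j=0}^Jr_j(\alpha)+\sigma_0^2+E\|X(\hat\beta-\beta)\|^2\Bigr\}. \tag{2.7}$$

*In particular, without covariates,*

$$E\|\hat\alpha-\alpha\|^2\le C\min_{0\le j<J}E\|P_jy-\alpha\|^2. \tag{2.8}$$

The term $\sigma_0^2$ is the variance cost of fitting a constant.

Next we compare $\hat\alpha$ with all estimators that know the covariance. Put $L_j=Ln^{1/2}2^{-j(s+1/2)}$ and define the Besov body

$$\Theta_{s,p}(L)=\Bigl\{\alpha:\ \Bigl(N_j^{-1}\sum_k|\theta_{jk}|^p\Bigr)^{1/p}\le L_j,\ \ 1\le j\le J\Bigr\}.$$

The case $p=\infty$ corresponds to Hölder trends. In the Haar basis, $s=p=1$ covers trends of bounded variation, including level shifts caused by interventions. Let

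$$R^*(f,s,p,L)=\inf_{\tilde\alpha}\sup_{\alpha\in\Theta_{s,p}(L)}E\|\tilde\alpha-\alpha\|^2,$$

where $\tilde\alpha$ may depend on $f$, $s$, $p$ and $L$.

**Theorem 2.2.** *Let the errors be Gaussian, let (E.2) and (B.1) hold, and suppose that there are no covariates. If $1\le p\le\infty$, $s>0$ and $s\ge2/p-1$, then for all $n$ and $L\ge0$,*

$$\sup_{\alpha\in\Theta_{s,p}(L)}E\|\hat\alpha-\alpha\|^2\le C\bigl\{R^*(f,s,p,L)+L^2n^{1-2s}\bigr\}, \tag{2.9}$$

*where $C$ depends only on $\rho,A,s,p$. If $L^2n^{-2s}\le\operatorname{var}(\varepsilon_1)$, the last term can be omitted, and both sides are of exact order*

$$\mathcal M=\sigma_0^2+\max_{1\le j\le J}2^j\min(L_j^2,\sigma_j^2).$$

Thus there is no logarithmic loss, and the comparison is with the minimax risk for the actual spectrum.

The next two theorems concern the necessity of (E.2). In both, the errors are Gaussian, there are no covariates, $n=2^J$, and the basis is the Haar basis.

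**Theorem 2.3.** *Let $f$ be a spectral density that is nonincreasing on $(0,\pi]$, with $f(\pi)>0$. Let $\mathcal F=\{\min(f,b):0<b\le\infty\}$ and fix $0<s<1$. The following are equivalent.*

1. *$\rho(f)<1$.*
2. *$\displaystyle\sup_{0<\lambda\le\pi}\frac1{\lambda f(\lambda)}\int_0^\lambda f<\infty$.*
3. *Some sequence of estimators satisfies (2.8), with one constant, for all $n$, all $\alpha$ and all spectra in $\mathcal F$.*
4. *Some sequence of estimators satisfies (2.9) for this $s$ and $p=2$, with one constant, for all $n$, all $L$ and all spectra in $\mathcal F$.*

So when $\rho(f)=1$, adaptation fails even if the spectrum is known apart from the height of its peak.

The proof also shows that an estimator satisfying (2.8) under white noise is inconsistent at $\alpha=0$ under some spectrum bounded away from zero and infinity. Hence the estimator in Theorem 2.1 must use some prior bound on the dependence. If none is available, one can let $\rho$ increase to one slowly with $n$. For every fixed $f$ with $\rho(f)<1$, (2.8) then holds for large $n$ with a factor that grows as slowly as desired.

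An upper bound on the spectrum is not a substitute for (E.2), even for fixed smoothness classes.

**Theorem 2.4.** *Let $0<s<1$, $0<\gamma<1$ and $\epsilon_n=n^{-2s\gamma/(2s+\gamma)}$. Suppose that*

$$\sup_{\alpha\in\Theta_{s,2}(1)}n^{-1}E\|\tilde\alpha-\alpha\|^2=o(\epsilon_n)$$

*for every bounded nonincreasing spectral density that is at least 1. Then there is a nonincreasing $f$ with $1\le f(\lambda)\le1+C|\lambda|^{\gamma-1}$ under which, at $\alpha=0$,*

$$\limsup_n\ (n\epsilon_n)^{-1}E\|\tilde\alpha\|^2>0,$$

*although $n^{-1}R^*(f,s',2,1)=O(n^{-2s'\gamma/(2s'+\gamma)})$ for every $s'>s$.*

Any estimator with the usual short memory rate $n^{-2s/(2s+1)}$ satisfies the hypothesis, and so loses a power of $n$ along a subsequence.

Finally we consider the criterion (2.6). Let $R(m)=E\|\Pi_m(\alpha+\varepsilon)-\alpha\|^2$.

**(C.1)** The function $G(\lambda)=\int_{-\lambda}^{\lambda}f$ is regularly varying at zero, with an unknown index $\gamma\in(0,2)$.

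**(C.2)** The function $\alpha(\cdot)$ is fixed, is the sum of a Hölder continuous function and a function of bounded variation, and has infinitely many nonzero cosine coefficients.

**Theorem 2.5.** *Let (E.1), (C.1) and (C.2) hold, with $Ee_1^4<\infty$ and $\rho(f)<1$. Suppose that $\|X(\hat\beta-\beta)\|^2=o_p(\min_{m\le M}R(m))$. Then*

$$\frac{\|\hat\alpha_{\hat m}-\alpha\|^2}{\min_{1\le m\le M}\|\hat\alpha_m-\alpha\|^2}\le\frac{1+3a}{1-3a}+o_p(1).$$

Up to a factor that can be chosen arbitrarily close to one, this is the optimality that Li [25] proved for Mallows' criterion with independent errors. It needs no numerical bound on $\rho(f)$ and no rate of convergence for the slowly varying factor in (C.1).

## 3. Examples

**Fractional and seasonal memory.** Condition (2.2) holds if $f$ is a finite product of factors $|e^{i\lambda}-e^{i\lambda_k}|^{\gamma_k-1}$, with distinct frequencies $\lambda_k$ and $0<\gamma_k<2$, times any measurable function bounded away from zero and infinity. This includes stationary invertible ARMA and fractional ARIMA errors. If $f(\lambda)\asymp|\lambda|^{\gamma-1}$ near zero, then $v(h)\asymp h^{-\gamma}$. For fixed $L>0$, Theorem 2.2 gives $\mathcal M/n\asymp n^{-2s\gamma/(2s+\gamma)}$, the rate of [5, 6].

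**Errors with no memory parameter.** Let

$$f(\lambda)=\exp\Bigl\{\int_{|\lambda|}^{\pi}\frac{1-\gamma(x)}x\,dx\Bigr\},$$

where $\gamma(\cdot)$ is any measurable function with values in $[\gamma_0,1]$ and $\gamma_0>0$. The supremum in Theorem 2.3 is at most $1/\gamma_0$, and its proof gives $[f]\le4/\gamma_0$. One estimator therefore serves the whole class. Yet the values of $f$ at frequencies above $1/\log n$ determine $f(n^{-1/2})$ only up to a power of $n$ when $\gamma_0<1$.

**A spectrum outside the condition.** The density $f(\lambda)=|\lambda|^{-1}\log^{-2}(e^2\pi/|\lambda|)$ defines an ergodic Gaussian process. The ratio in Theorem 2.3 equals $\log(e^2\pi/\lambda)$, so adaptation over its truncations is impossible.

**Covariates.** Let $Q$ be the projection onto the finest Haar level. Suppose that $X$ is nonrandom and $\|Xb\|\le A_1\|QXb\|$ for all $b$. If $\hat\beta$ is obtained by regressing $Qy$ on $QX$, then $QX(\hat\beta-\beta)$ is the projection of $\alpha+\varepsilon$ onto the range of $QX$. Every unit vector $g$ in the range of $Q$ has $g'\Gamma g\le\pi\sup_\lambda\lambda^2f(\lambda)$. Hence

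$$E\|X(\hat\beta-\beta)\|^2\le A_1^2\Bigl\{\|\theta_J\|^2+\pi d\sup_\lambda\lambda^2f(\lambda)\Bigr\}.$$

For fixed $d$ and $A_1$, fractional ARIMA errors and a trend of bounded variation, this term in (2.7) is bounded in $n$.

## 4. Concluding Remarks

Under the distributional assumptions above, a bound on the correlation between past and future is enough to select basis functions, to within a constant factor of the oracle risk. For positive monotone spectra with unknown peak height, the condition cannot be weakened.

The constants $q$ and $\Lambda$ supplied by the proof are conservative, and we have not studied their numerical calibration. For spectra that are not monotone we prove sufficiency only. The results concern the trend, and do not address the efficient estimation of $\beta$ raised in [1]. Nonlinear error processes are also left open.

## Appendix

## Proofs

The letters $c$ and $C$ denote positive constants with the dependence allowed in the statement being proved. For finitely supported sequences on $\mathbb Z$, put

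$$\|w\|_f^2=\operatorname{var}\Bigl(\sum_iw_i\varepsilon_i\Bigr),\qquad\|g\|_*=\sup_{w\ne0}\frac{|\sum_ig_iw_i|}{\|w\|_f}.$$

Products of sequences are pointwise. Part (a) of the first lemma is Stechkin's classical multiplier argument.

**Lemma A.1.** *Let (E.2) hold and put $\kappa=(1-\rho^2)^{-1/2}$.*

*(a) $\|gw\|_f\le\kappa\,\mathrm{TV}(g)\|w\|_f$.*

*(b) If $g_1,\dots,g_N$ are supported on disjoint intervals, then $\|\sum g_i\|_f^2\le2N^{1-\delta}\sum\|g_i\|_f^2$. The same holds for $\|\cdot\|_*$.*

*(c) If $g$ is supported on $h$ consecutive integers, then*

$$\|g\|_f\le\kappa\,\mathrm{TV}(g)\,h\,v(h)^{1/2},\qquad\|g\|_*\le4\kappa^2\,\mathrm{TV}(g)\,v(h)^{-1/2}.$$

*(d) For $1\le h\le h'$, we have $c(h/h')^{2-\delta}\le v(h')/v(h)\le C(h/h')^{\delta}$.*

*Proof.* (a) If $|\operatorname{corr}(U,V)|\le\rho$, then $\operatorname{var}(U+V)\ge(1-\rho^2)\operatorname{var}U$. By stationarity, multiplication by $1_{(-\infty,t]}$ therefore has norm at most $\kappa$ for every $t$. Now use $g=\sum_t(g_t-g_{t+1})1_{(-\infty,t]}$. In particular each coordinate of $w$ is bounded by a multiple of $\|w\|_f$. So $\|\cdot\|_f$ and $\|\cdot\|_*$ are finite norms given by inner products.

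(b) Two sequences on opposite sides of a cut satisfy $\|g+g'\|_f^2\le(1+\rho)(\|g\|_f^2+\|g'\|_f^2)$. Repeated halving of the list gives the factor $(1+\rho)^{\lceil\log_2N\rceil}\le2N^{1-\delta}$.

By duality, multiplication by $1_{(-\infty,t]}$ also has norm at most $\kappa$ for $\|\cdot\|_*$. If $g$ lies to the left of $g'$, then $\|g\|_*\le\kappa\|g+xg'\|_*$ for all real $x$. The cosine of their angle in the dual norm is thus at most $\rho$ in absolute value, and the same halving applies.

(c) The first bound is (a) with $w$ the indicator of the interval. For the second, let $w$ be supported on $h$ consecutive integers. The average of $2h$ consecutive shifts of $w$ has $\|\cdot\|_f$-norm at most $\|w\|_f$, and it equals $(2h)^{-1}\sum w_i$ on an interval of length $h$. Restricting to that interval and using (a) gives

$$\tfrac12\Bigl|\sum w_i\Bigr|\,v(h)^{1/2}\le2\kappa\|w\|_f.$$

For arbitrary $w$, apply this to $gw$ and use (a) again.

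(d) Split an interval $I$ of length $h'$ into $N=\lceil h'/h\rceil$ intervals of length at most $h$. By (b) and (c),

$$h'^2v(h')=\|1_I\|_f^2\le CN^{2-\delta}h^2v(h),\qquad\frac1{v(h')}\le\|1_I\|_*^2\le\frac{CN^{2-\delta}}{v(h)}.\qquad\square$$

Put $\xi_{jk}=\psi_{jk}'\varepsilon$ and $\nu_j=2^j\sigma_j^2$. Since $\sum N_j=n$, (B.1) gives $2^J\asymp n$ and $h_j\asymp n2^{-j}$. By Lemma A.1(d),

$$c\,2^{\delta(l-j)}\le\nu_l/\nu_j\le C\,2^{(2-\delta)(l-j)},\qquad j\le l. \tag{A.1}$$

By parts (c) and (d), and the inequality $1\le\|\psi_{jk}\|_f\|\psi_{jk}\|_*$,

$$c\sigma_j^2\le\operatorname{var}\xi_{jk}\le C\sigma_j^2,\qquad\psi_{jk}'\Gamma^{-1}\psi_{jk}\le\|\psi_{jk}\|_*^2\le C\sigma_j^{-2}. \tag{A.2}$$

The supporting intervals of one level can be divided into $A$ families of disjoint intervals. Part (b) then gives

$$\|\operatorname{cov}(\xi_j)\|_{\mathrm{op}}\le C\sigma_j^2N_j^{1-\delta}. \tag{A.3}$$

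Condition (E.3) extends to functions of $\xi_j$ by truncating the series in (E.1) and passing to the limit in $L^2$. It shows that each $\xi_{jk}/\sigma_j$ is uniformly sub-Gaussian. With (A.3), it also shows that every convex 1-Lipschitz $\Phi$ satisfies

$$P\bigl(|\Phi(\xi_j)-E\Phi(\xi_j)|>x\sigma_j\bigr)\le2\exp(-cx^2N_j^{\delta-1}). \tag{A.4}$$

A subscript $S$ will denote restriction of a coefficient vector to the index set $S$.

**Lemma A.2.** *Under the conditions of Theorem 2.1, there are positive constants $q<1$, $c_0$ and $H$ with the following properties.*

*(a) For any nonrandom $\theta_j$, the event $F_j$ that fewer than $2qN_j$ indices satisfy $|\theta_{jk}+\xi_{jk}|\ge2c_0\sigma_j$ has probability at most $4\exp(-c2^{\delta j})$.*

*(b) The variables $D_j=\max_S\{\|\xi_{j,S}\|^2-H\sigma_j^2\omega_j(|S|)\}\ge0$ satisfy $\sum_jED_j\le C\sigma_0^2$.*

*Proof.* We omit the level index.

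(a) Let $\xi_k^*$ be an independent copy of $\xi_k$. Their difference has variance at least $c\sigma^2$ and fourth moment at most $C\sigma^4$. By the Paley–Zygmund inequality, $P(|\xi_k-\xi_k^*|\ge8c_0\sigma)\ge8q$ for suitable $c_0$ and $q$. Hence $P(|\theta_k+\xi_k|\ge4c_0\sigma)\ge4q$. Put

$$\varphi(x)=\frac{(|x|-2c_0\sigma)_+-(|x|-4c_0\sigma)_+}{2c_0\sigma}.$$

The sum $\sum_k\varphi(\theta_k+\xi_k)$ is at most the count in (a) and has mean at least $4qN$. It is the difference of two convex functions of $\xi$, each with Lipschitz constant $N^{1/2}/(2c_0\sigma)$. Apply (A.4) to each, with deviation $qN$.

(b) The function $T_m=\max_{|S|=m}\|\xi_S\|$ is convex and 1-Lipschitz. By Jensen's inequality,

$$\exp\{T_m^2/(Cm\sigma^2)\}\le m^{-1}\sum_k\exp\{\xi_k^2/(C\sigma^2)\}.$$

Taking expectations, with $C$ large, gives $ET_m^2\le C_1\sigma^2\omega(m)$. Take $H\ge(C_1^{1/2}+1)^2$.

If $m>N^{1-\delta/2}$, (A.4) gives $P(T_m^2>H\sigma^2\omega(m))\le2\exp(-cN^{\delta/2})$. If $T_m^2>H\sigma^2\omega(m)$ for some $1\le m\le N^{1-\delta/2}$, then $\max_k\xi_k^2>\frac12H\delta\sigma^2\log(eN)$. For $H$ large, this has probability at most $2N^{-6}$.

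Thus $P(D>0)\le CN^{-6}$. Since $D\le\|\xi\|^2$ and $E\|\xi\|^4\le CN^2\sigma^4$, the Cauchy–Schwarz inequality gives $ED_j\le C4^{-j}\sigma_j^2$. By (A.1), $\sigma_j^2\le C2^j\sigma_0^2$, and (b) follows. $\square$

*Proof of Theorem 2.1.* Let $u$ be the coefficient vector of $X(\beta-\hat\beta)$, and put $\bar\theta=\theta+u$, so that $z=\bar\theta+\xi$. Let $\hat\theta$ be the coefficient vector of $\hat\alpha$. It suffices to bound $E\|\hat\theta-\bar\theta\|^2$.

Fix a level, omit its index, and write $\mathrm{pen}(S)=\Lambda\tau^2\omega(|S|)$. For any $S$, the minimality of $\hat S$ gives

$$\|z_{S\setminus\hat S}\|^2\le\|z_{\hat S\setminus S}\|^2+\mathrm{pen}(S)-\mathrm{pen}(\hat S)\le2\|\bar\theta_{S^c}\|^2+2\|\xi_{\hat S}\|^2+\mathrm{pen}(S)-\mathrm{pen}(\hat S).$$

Also

$$\|\hat\theta-\bar\theta\|^2\le\|\xi_{\hat S}\|^2+\|\bar\theta_{S^c}\|^2+2\|\xi_S\|^2+2\|z_{S\setminus\hat S}\|^2.$$

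Restoring the index, we obtain $\|\hat\theta_j-\bar\theta_j\|^2\le Z_j+Q_j(S)$, where

$$Z_j=5\|\xi_{j,\hat S_j}\|^2-2\Lambda\tau_j^2\omega_j(|\hat S_j|),$$

$$Q_j(S)=5\|\bar\theta_{j,S^c}\|^2+2\|\xi_{j,S}\|^2+2\Lambda\tau_j^2\omega_j(|S|).$$

The first term measures the harm of a penalty that is too small, and the second that of a penalty that is too large.

*The terms $Z_j$.* Let $\ell$ be the largest level with $\hat\sigma_\ell<c_0\sigma_\ell$. If there is none, put $\ell=-1$ and $\nu_{-1}=0$.

For $j>\ell$, (2.4) and the lower bound in (A.1) give $\tau_j^2\ge c_1\sigma_j^2$. Choose $\Lambda=5H/(2c_1)$. Then $Z_j\le5D_j$ for $j>\ell$. For $j\le\ell$, we have $Z_j\le5\|\xi_j\|^2\le5D_j+C\nu_j$. By (A.1),

$$\sum_jZ_j\le5\sum_jD_j+C\nu_\ell.$$

Suppose that $\ell\ge0$ and that $F_\ell$ does not occur. At least $2qN_\ell$ indices have $|\theta_{\ell k}+\xi_{\ell k}|\ge2c_0\sigma_\ell$, whereas fewer than $qN_\ell$ have $|z_{\ell k}|\ge c_0\sigma_\ell$. Hence $\|u\|^2\ge qN_\ell c_0^2\sigma_\ell^2\ge c\nu_\ell$. In all cases, therefore,

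$$\nu_\ell\le\sum_l\nu_l1_{F_l}+C\|u\|^2.$$

Since $\nu_l\le C4^l\sigma_0^2$, Lemma A.2 gives

$$E\Bigl(\sum_jZ_j\Bigr)_+\le C(\sigma_0^2+E\|u\|^2). \tag{A.5}$$

*The terms $Q_j$.* Let $S_j$ attain (2.3), and put $Y_j=r_j+D_j+\|u_j\|^2$. Let $j_0$ be the largest level with $|S_j|>qN_j/2$, or $-1$ if there is none. By the restriction at the finest level, $j_0<J$.

If $j>j_0$, at least $qN_j/2$ of the $\lceil qN_j\rceil$ largest $|z_{jk}|$ have indices outside $S_j$. Thus

$$2^j\hat\sigma_j^2\le C\|z_{j,S_j^c}\|^2\le C(Y_j+\nu_j). \tag{A.6}$$

Since $\tau_j\le\hat\sigma_j$, $\omega_j\le A2^j$ and $\sigma_j^2\omega_j(|S_j|)\le r_j$, it follows that $\tau_j^2\omega_j(|S_j|)\le CY_j$. Also $\|\xi_{j,S_j}\|^2\le D_j+Hr_j$. Hence $Q_j(S_j)\le CY_j$ for $j>j_0$.

For $0\le j\le j_0$, take $S$ to be the whole level. Put $l=j_0+1$. By (2.4) and (A.6),

$$2^j\tau_j^2\le2^{-\delta(l-j)}\,2^l\hat\sigma_l^2\le C2^{-\delta(l-j)}(Y_l+\nu_l).$$

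Summing this and the bound $\|\xi_j\|^2\le D_j+C\nu_j$ over $j\le j_0$, we find that these levels contribute at most $C(Y_l+\nu_l+\sum_jD_j)$. Finally,

$$\nu_l\le C\nu_{j_0}\le C\sigma_{j_0}^2|S_{j_0}|\le Cr_{j_0}.$$

So the chosen $Q_j$ sum to at most $C\sum_jY_j$. Together with (A.5) and Lemma A.2(b), this proves (2.7).

For (2.8), use in (2.3) the whole of each level up to $j$ and the empty set above it, and apply (A.2). $\square$

*Proof of Theorem 2.2.* Fix $j\ge1$, and consider the trends with $\theta_{jk}=\pm t$ for all $k$ and all other coefficients zero, where $t=c\min(L_j,\sigma_j)$. They belong to $\Theta_{s,p}(L)$.

If two of them differ in one sign, the Kullback–Leibler divergence between the corresponding laws is $2t^2\psi_{jk}'\Gamma^{-1}\psi_{jk}$. By (A.2), this is at most $1/2$ for small $c$. Assouad's lemma [26, Section 2.7] then gives $R^*\ge cN_jt^2$. The same argument applies at level 0 with $t=c\sigma_0$. Hence $R^*\ge c\mathcal M$.

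For the upper bound we may assume $p\le2$, since the bodies decrease in $p$. Put $x_j=L_j/\sigma_j$. The set $S=\{k:|\theta_{jk}|>\sigma_j\}$ satisfies

$$|S|\le N_jx_j^p,\qquad\|\theta_{j,S^c}\|^2\le N_j\sigma_j^2x_j^p.$$

Consequently, for any $0<p'<p$,

$$r_j\le C\nu_jx_j^{p'}=C\nu_j^{1-p'/2}(L^2n4^{-js})^{p'/2}, \tag{A.7}$$

provided that $1\le j<J$, or that $j=J$ and $x_J^p\le q/2$. If $x_J^p>q/2$, the admissible set $\{k:|\theta_{Jk}|>(2/q)^{1/p}L_J\}$ gives instead

$$r_J\le C2^JL_J^2\le CL^2n^{1-2s}.$$

Let $j_1$ be the first level $j\ge1$ with $x_j\le1$, or $J+1$ if there is none. Then $\nu_{j_1-1}\le\mathcal M$. The levels $j<\min(j_1,J)$ have $r_j\le C\nu_j$, so by (A.1) they contribute at most $C\mathcal M$.

For $j\ge j_1$, (A.1) bounds the right side of (A.7) by

$$C\nu_{j_1}2^{(j-j_1)\{(2-\delta)(1-p'/2)-sp'\}}.$$

At $p'=p$, the expression in braces equals $2-p-sp-\delta(1-p/2)$, which is negative under our assumptions. It remains negative for $p'$ close to $p$. The sum of these bounds is thus at most $C\nu_{j_1}\le C\mathcal M$. Now (2.7) gives (2.9), even with $\mathcal M$ in place of $R^*$.

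Lastly, $\sigma_J^2\asymp\operatorname{var}(\varepsilon_1)$ by Lemma A.1(d). If $L^2n^{-2s}\le\operatorname{var}(\varepsilon_1)$, then $L_J\le C\sigma_J$, and so $L^2n^{1-2s}\le C\mathcal M$. $\square$

For the two converse theorems, put $|\alpha|_s^2=\sum_{l\ge1}4^{ls}\|\theta_l\|^2$ in the Haar basis. Since $N_l=2^{l-1}$, we have $\alpha\in\Theta_{s,2}(L)$ whenever $nL^2\ge2|\alpha|_s^2$.

**Lemma A.3.** *Let $\zeta$ be $n$ observations of a centered stationary process with variance $G_0$ and spectrum supported in $[-\lambda,\lambda]$. For $0<s<1$,*

$$E|\zeta|_s^2\le C_s\,nG_0(n\lambda)^{2s}.$$

*Proof.* The expected squared norm at level $l$ is $n$ times the variance of half the difference of two adjacent means of length $h_l$. This filter has squared gain at most $\sin^2(h_lx/2)$ at frequency $x$. The expected squared norm is therefore at most $nG_0\min\{1,(n\lambda2^{-l})^2\}$. Multiply by $4^{ls}$ and sum. $\square$

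*Proof of Theorem 2.3.* If statement 1 holds, apply (2.2) to $[0,2\lambda]$. This gives $\int_0^\lambda f\le4[f]\lambda f(\lambda)$ for $\lambda\le\pi/2$. Since $f(\pi)>0$, statement 2 follows.

Let statement 2 hold with supremum $M_0$. Consider an arc $I$ on which $|\lambda|$ ranges over $[l_1,l_2]$.

- If $l_1\le l_2/2$, then $|I|\ge l_2/2$, and the average of $f$ on $I$ is at most $4M_0f(l_2)$.
- Otherwise $f\le l_1^{-1}\int_0^{l_2}f\le2M_0f(l_2)$ on $I$.

In both cases the average is at most $4M_0\inf_If$. This property passes to $\min(f,b)$. So (2.2) is at most $4M_0$ throughout $\mathcal F$, and (E.2) holds there with a single $\rho$. This proves statement 1, and statements 3 and 4 follow from Theorems 2.1 and 2.2.

Conversely, each of statements 3 and 4 provides estimators with

$$E\|\tilde\alpha-\alpha\|^2\le C\{4^{-js}|\alpha|_s^2+nv(h_j)\},\qquad0\le j<J, \tag{A.8}$$

for all $\alpha$ and all spectra in $\mathcal F$. For statement 4, take $L^2=2|\alpha|_s^2/n$ and bound $R^*$ by the maximal risk of $P_jy$.

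Fix $\lambda$ and put $b=f(\lambda)$. Let $\zeta$ be Gaussian with spectral density $(f-b)_+$. Its spectrum lies in $[-\lambda,\lambda]$ and its variance is $G_0=2(\int_0^\lambda f-\lambda b)$. The data have the same law in the following two experiments:

- the trend is zero and the error spectrum is $f$;
- the trend is $\zeta$, and the errors are independent of $\zeta$ with spectrum $\min(f,b)$.

In the first, (A.8) with $j=0$ gives $E\|\tilde\alpha\|^2=o(n)$. In the second, $v(h)\le2\pi b/h$. Averaging (A.8) over $\zeta$ and using Lemma A.3, we get

$$E\|\tilde\alpha-\zeta\|^2\le Cn\{G_0(h\lambda)^{2s}+b/h\}$$

for every power of two $h$ with $2\le h\le n$. Since $nG_0\le2E\|\tilde\alpha-\zeta\|^2+2E\|\tilde\alpha\|^2$, letting $n\to\infty$ gives

$$G_0\le C_2\{G_0(h\lambda)^{2s}+b/h\},$$

with $C_2$ independent of $\lambda$ and $h$.

Choose $x_0>0$ with $C_2x_0^{2s}\le1/2$. For $\lambda\le x_0/2$, there is an admissible $h$ with $x_0/2\le h\lambda\le x_0$. Then $G_0\le4C_2b\lambda/x_0$, which bounds the ratio in statement 2. For larger $\lambda$ the ratio is bounded because $f(\pi)>0$. $\square$

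Only consistency at $\alpha=0$ was used in the first experiment. Taking $f(x)=1+M_0 1\{|x|<\lambda\}$, with $\lambda$ small and $M_0$ large, proves the remark after Theorem 2.3.

*Proof of Theorem 2.4.* Put $\lambda_n=\epsilon_n^{1/\gamma}$, so that $\epsilon_n(n\lambda_n)^{2s}=1$. Let $\zeta$ be Gaussian with spectral density

$$g_n(\lambda)=c_2\lambda_n^{\gamma-1}1\{|\lambda|\le\lambda_n\}.$$

Its variance is $2c_2\epsilon_n$. By Lemma A.3 and Markov's inequality, a small fixed $c_2$ gives $P(\zeta\notin\Theta_{s,2}(1))\le1/48$. Since $E\|\zeta\|^4\le3(E\|\zeta\|^2)^2$, the Paley–Zygmund inequality gives $P(\|\zeta\|^2\ge c_2n\epsilon_n)\ge1/12$.

Let $f_k\ge1$ be bounded and nonincreasing. Apply the hypothesis with errors of spectrum $f_k$, conditionally on an independent trend $\zeta\in\Theta_{s,2}(1)$. For all large $n$ we obtain

$$P(\|\tilde\alpha\|^2\ge c_2n\epsilon_n/4)\ge\tfrac1{12}-\tfrac1{48}-o(1)\ge\tfrac1{20}. \tag{A.9}$$

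These data have the law corresponding to zero trend and spectrum $f_k+g_n$.

Start from $f_0=1$, and define $f_{k+1}=f_k+g_{n_k}$ with $n_k$ so large that (A.9) holds. Let $f=\lim f_k$. The covariances of $f$ and $f_{k+1}$ differ by at most $2c_2\sum_{l>k}\epsilon_{n_l}$. We can therefore let $n_k$ increase so fast that, for every $k$, their $n_k$-dimensional Gaussian laws differ by at most $1/40$ in total variation. We also require $\lambda_{n_{k+1}}\le\lambda_{n_k}/2$.

Then $f$ is nonincreasing and $f(\lambda)\le1+C|\lambda|^{\gamma-1}$. Under $f$ and zero trend, the event in (A.9) has probability at least $1/40$ at every $n_k$. This proves the lower bound.

For this $f$ we have $v(h)\le Ch^{-\gamma}$. The maximal risk of $P_jy$ on $\Theta_{s',2}(1)$ is thus at most $Cn\{4^{-js'}+(2^j/n)^\gamma\}$. Minimizing over $j$ completes the proof. $\square$

In the remainder of the appendix, $\theta_j$ and $\xi_j$ are the cosine coefficients of $\alpha$ and $\varepsilon$. Put

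$$B(m)=\sum_{j\ge m}\theta_j^2,\qquad W(m)=\sum_{j<m}\xi_j^2,\qquad V(m)=EW(m),$$

so that $R=B+V$. We use the uniform convergence theorem and Potter's bounds for regularly varying functions [27, Section 1.5].

**Lemma A.4.** *Under the conditions of Theorem 2.5, let $\delta=1-\log_2(1+\rho(f))$. As $m\to\infty$ and $m/n\to0$,*

$$V(m)\sim nG(\pi m/n),\qquad\|\Pi_m\Gamma\Pi_m\|_{\mathrm{op}}\le Cm^{-\delta}V(m),\qquad\operatorname{var}W(m)\le Cm^{-\delta}V(m)^2.$$

*Proof.* Since $\gamma<2$, Potter's bounds and a dyadic decomposition give, for small $l$,

$$\int_{|\lambda|>l}\lambda^{-2}f(\lambda)\,d\lambda\le Cl^{-2}G(l). \tag{A.10}$$

We have $V(m)=\int k_mf$, where $k_m(\lambda)=\sum_{j<m}|\sum_t\phi_j(t)e^{it\lambda}|^2$ and $0\le k_m\le k_n=n$. With $x=n|\lambda|/\pi$, summing geometric series shows that the $j$th term is at most $2n/(x-j)^2$. For fixed $0<\eta<1$, it follows that

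$$n-k_m\le C_\eta n/m\quad\text{if }x\le(1-\eta)m,\qquad k_m\le C_\eta nm/x^2\quad\text{if }x\ge(1+\eta)m.$$

By (A.10), the last region contributes at most $C_\eta(n/m)G(\pi m/n)$. So all limit points of $V(m)/\{nG(\pi m/n)\}$ lie in $[(1-\eta)^\gamma,(1+\eta)^\gamma]$. This proves the first claim.

Let $g$ be a unit vector in the range of $\Pi_m$. The $\phi_j$ diagonalize the form $\sum_{i=1}^{n-1}(g_{i+1}-g_i)^2$, with eigenvalues $4\sin^2(\pi j/2n)$. This form is therefore at most $(\pi m/n)^2$ at $g$.

Divide the sample into $m$ intervals $I$ of nearly equal length, and put $h=\lceil n/m\rceil$. The Cauchy–Schwarz inequality gives

$$\sum_I\mathrm{TV}(g1_I)^2\le C\Bigl\{h^{-1}\|g\|^2+h\sum_{i=1}^{n-1}(g_{i+1}-g_i)^2\Bigr\}\le C/h.$$

By Lemma A.1(b) and (c), $\|g\|_f^2\le Cm^{1-\delta}hv(h)$. The squared gain of a mean of length $h$ is at most $\min\{1,\pi^2/(h\lambda)^2\}$, so (A.10) gives $v(h)\le CG(1/h)$. This proves the second claim.

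For independent innovations with finite fourth moment, $\operatorname{var}W(m)\le C\operatorname{tr}\{(\Pi_m\Gamma\Pi_m)^2\}$. The third claim now follows from the second. $\square$

*Proof of Theorem 2.5.* Approximate $\alpha$ by its means on $\lfloor n^{1/4}\rfloor$ nearly equal blocks. By (C.2), the squared error is $O(n^{1-c})$. The squared first differences of the approximation sum to $O(n^{1/4})$. The eigenvalues in the preceding proof therefore give

$$B(M)=O(n^{1-c}+n^{1/4}\log^2n).$$

Since $V(M)=n(\log n)^{-\gamma+o(1)}$, we have $B(M)=o(V(M))$ and $R(M)=o(n)$.

Let $m_*$ minimize $R$ on $\{1,\dots,M\}$, and put $R_*=R(m_*)$. For each fixed $m$, $B(m)/n$ has a positive limit by (C.2), so $m_*\to\infty$. With $m_0=\lceil m_*^{1/2}\rceil$, we have $V(m_0)=o(R_*)$.

Put $\mu=(1+a^{-2})^{1/\gamma}$ and $M'=(4+2\mu)M$, and define

$$U(m)=\sum_{j<m_*}\theta_j\xi_j-\sum_{j<m}\theta_j\xi_j.$$

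We claim that

$$\max_{m\le M'}\frac{|W(m)-V(m)|}{V(m)+R_*}=o_p(1),\qquad\max_{m\le M}\frac{|U(m)|}{R(m)}=o_p(1). \tag{A.11}$$

Fix $0<\eta<1$, and consider the grid of integers $\lceil(1+\eta)^im_0\rceil\le3M'$, $i\ge0$. The sum of $m^{-\delta}$ over this grid tends to zero. By Lemma A.4 and Chebyshev's inequality, with probability tending to one, every grid point satisfies

$$|W(m)-V(m)|\le\eta V(m),\qquad U(m)^2\le\eta^2\,V(m\vee m_*)\,B(m\wedge m_*).$$

For large $n$, the values of $V$ at consecutive grid points have ratio at most $1+C\eta$. Since $V$ and $W$ are nondecreasing and $V(m_0)=o(R_*)$, the first claim follows.

For $m\le M$, let $m^+$ be the first grid point not below $m$. We have $B(m^+\wedge m_*)\le R(m)$ and $V(m^+\vee m_*)\le CR(m)$. Hence $|U(m^+)|\le C\eta R(m)$. Moreover,

$$|U(m)-U(m^+)|^2\le B(m)\{W(m^+)-W(m)\}\le\{C\eta+o_p(1)\}R(m)^2.$$

As $\eta$ is arbitrary, the second claim follows.

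Now add the coefficients of $X(\beta-\hat\beta)$ to $\xi$ in the definitions of $W$ and $U$, leaving $V$ unchanged. Their squared norm is $o_p(R_*)$, so (A.11) remains true by the Cauchy–Schwarz inequality. Thus, uniformly in $m\le M$,

$$\|\hat\alpha_m-\alpha\|^2=B(m)+W(m)=R(m)\{1+o_p(1)\}. \tag{A.12}$$

Lemma A.4, (A.11) and $B(M)=o(V(M))$ also give $\hat\gamma\to\gamma$, and hence $\hat\mu\to\mu$, in probability. By regular variation for $m\ge m_0$, and by $V(m_0)=o(R_*)$ for smaller $m$,

$$a^2\{W(\lceil\hat\mu m\rceil)-W(m)\}=V(m)+o_p(R(m))$$

uniformly in $m\le M$.

The difference $\mathrm{RSS}(m)-\mathrm{RSS}(\lceil\hat\mu m\rceil)$ is the sum of $(\theta_j+\xi_j)^2$ over $m\le j<\lceil\hat\mu m\rceil$. The sum of $\theta_j^2$ over this range is at most $B(m)$. Therefore

$$\bigl|a^2\{\mathrm{RSS}(m)-\mathrm{RSS}(\lceil\hat\mu m\rceil)\}-V(m)\bigr|\le2a\sqrt{B(m)V(m)}+a^2B(m)+o_p(R(m)),$$

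and the right side is at most $\{a+a^2+o_p(1)\}R(m)$. Also

$$\mathrm{RSS}(m)-\mathrm{RSS}(m_*)=B(m)-B(m_*)-W(m)+W(m_*)+2U(m).$$

Combining these facts with (A.11) and $2(a+a^2)\le3a$, we obtain, uniformly in $m\le M$,

$$\bigl|\mathrm{IC}(m)-\mathrm{IC}(m_*)-R(m)+R_*\bigr|\le\{3a+o_p(1)\}\{R(m)+R_*\}.$$

Since $\mathrm{IC}(\hat m)\le\mathrm{IC}(m_*)$, it follows that $R(\hat m)/R_*\le(1+3a)/(1-3a)+o_p(1)$. The theorem follows from (A.12). $\square$
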